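# The optimal speed of proportion estimation for composite hypotheses via logarithmic integrals: the case of natural exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the proportion of false null hypotheses can be estimated from $m$ independent observations of a natural exponential family, when the null set is an interval and no bound on the means is known. The answer is given by one number $T_m$, the integral of the cumulant function, truncated at $\log m$, against a fixed weight. For lattice and continuous families, uniformly consistent estimators exist if and only if $T_m\to\infty$. Under a mild regularity condition, if the parameters stay at distance $\delta$ from the boundary of the null set, the minimax error lies between $ce^{-C\delta T_m}$ and $Ce^{-c\delta T_m}$. The same bounds locate the sparsest estimable proportion, and the estimator does not need to know $\delta$. For densities on an interval of length $\ell$ and a one-sided null, the error is $(\log m)^{-\delta\ell/\pi+o(1)}$. Without any separation, $1/T_m$ is the minimax rate for the distribution function of the parameters.

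**Keywords:** Composite null hypothesis · logarithmic integral · minimax rate · natural exponential family · proportion of false null hypotheses

## 1 Introduction

Adaptive false discovery rate procedures need an estimate of the fraction of hypotheses that are false (Storey et al. 2004), and this fraction is often of interest in itself. Many null hypotheses are composite: they state that a mean is below a threshold or inside an interval. Null p-values are then not uniform, and the usual estimators lose their justification.

Chen (2019b) avoids p-values by solving an integral equation, and obtains uniformly consistent estimators for Gamma random variables. His solution rests on a property called separable moments, and he proves that no other natural exponential family (NEF) has it. This leaves three questions. For which NEFs can the proportion be estimated? At what speed? How small may the proportion be? We answer them with one formula.

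### 1.1 Review of existing works

For a point null, Meinshausen and Rice (2006) use p-values, Jin (2008) introduced a Fourier method, and Cai and Jin (2010) found minimax rates in Gaussian models. Chen (2019a) extended Jin's method to several other families.

For composite nulls, Brennan et al. (2020) give conservative estimates of the fraction of effects above a threshold. The Gamma estimators of Chen (2019b) are tuned by the largest mean. When the means lie in a compact set and are separated by $\delta$ from the boundary, their guarantee covers proportions of larger order than $1/(\delta\log m)$. That paper gives no minimax lower bound, and it points out the lack of good concentration inequalities.

Our problem is related to the estimation of mixing distributions. Rates are known for location mixtures (Fan 1991; Dedecker and Michel 2013), for power series mixtures (Zhang 1995; Loh and Zhang 1996; Hengartner 1997; Roueff and Rydén 2005), and for some continuous mixtures (Rebafka and Roueff 2015). These results mostly concern particular families or a compact parameter range. Identifiability was studied by Barndorff-Nielsen (1965), and was linked to the moment problem by Sapatinas (1995) and Stoyanov and Lin (2011). We know of no earlier rate formula for general NEFs.

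### 1.2 Main contributions and summary of results

The speed $T_m$ is defined in (2) below. We prove the following.

- Uniformly consistent estimation is possible exactly when $T_m\to\infty$, for all lattice families and all families whose support has an interior accumulation point (Theorem 1).
- The minimax error and the sparsest estimable proportion are exponentially small in $\delta T_m$, and no smaller (Theorems 2 and 3). The lower bounds hold for every NEF. The estimator has exponential concentration.
- For densities with bounded support, $\delta T_m$ is the exact exponent (Theorem 4).
- The distribution function of the parameters has minimax rate $1/T_m$ (Theorem 5).

| Family | Order of $T_m$ |
|---|---|
| Gamma, inverse Gaussian, negative binomial, hyperbolic secant | $\log m$ |
| Gaussian, Poisson | $(\log m)^{1/2}$ |
| Generated by $e^{-\lvert x\rvert^\alpha}dx$, $\alpha>1$ | $(\log m)^{1/\alpha}$ |
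| Generated by a uniform or Beta density | $\log\log m$ |
| Conway–Maxwell–Poisson, weights $(n!)^{-\nu}$, $0<\nu<2$ | $(\log m)^{1-\nu/2}$ |
| The same with $\nu=2$ | $\log\log m$ |
| The same with $\nu>2$; discrete Gaussian; binomial | $1$ (no uniform consistency) |

For the Gamma family, the estimable proportion thus drops from $1/(\delta\log m)$ to $m^{-c\delta}$, with no bound on the means.

Several tools are classical. The untruncated logarithmic integral is the one in Krein's condition and in Bernstein's weighted approximation problem (Koosis 1988), so Theorem 1 is close in spirit to the identifiability results above. Lemma 2 combines the Bernstein–Szegő construction (Szegő 1975) with the gain–phase relation of Bode (1945). Exponential approximation of a jump across a gap is studied by Eremenko and Yuditskii (2007). The duality in Lemma 5 goes back to Le Cam; see Donoho and Liu (1991) and Polyanskiy and Wu (2019). Our contribution is a solution of the integral equation for general NEFs, and the proof that the truncated integral controls the risk from both sides.

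### 1.3 Notations and conventions

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the family, the null set and a fixed compact parameter interval. They do not depend on $m$, on the truncation level $L$, or on $\delta$, except in Theorem 4, where $\delta$ is fixed. We write $\asymp$ for equality up to such constants and $\|\cdot\|$ for the supremum norm.

### 1.4 Organization of article

Section 2 sets up the problem and outlines the construction. Section 3 states the results on proportions, Section 4 extends them, and Section 5 is a discussion. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 The estimation problem

Let $\beta$ be a non-degenerate probability measure on $\mathbb R$, and put
$$Z(\theta)=\int e^{\theta x}\beta(dx),\qquad \kappa=\log Z\in(-\infty,\infty].$$
Let $\Theta\ne\emptyset$ be the interior of $\{Z<\infty\}$. The NEF consists of the laws $G_\theta(dx)=e^{\theta x-\kappa(\theta)}\beta(dx)$, $\theta\in\Theta$. After shifting $\theta$ and $x$, we assume that $0\in\Theta$ and that $\beta$ has mean zero. Then $\kappa$ is convex and lower semicontinuous, $\kappa\ge0=\kappa(0)$, and $\kappa(\theta)\ge c|\theta|-C$.

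We observe independent $X_i\sim G_{\theta_i}$, $1\le i\le m$. The mean increases with $\theta$, so hypotheses on means are hypotheses on natural parameters. The *one-sided null* is $\Theta_0=\Theta\cap(-\infty,b)$, with boundary $B=\{b\}$. The *bounded null* is $\Theta_0=(a,b)$, with boundary $B=\{a,b\}$. In both cases $B\subset\Theta$. With $\Theta_1=\Theta\setminus\Theta_0$, the target is
$$\pi_{1,m}=m^{-1}\#\{i:\theta_i\in\Theta_1\}.$$
Let $E_\delta=\{\theta\in\Theta:\operatorname{dist}(\theta,B)\ge\delta\}$. The minimax risk over all estimators is
$$R_m(\delta)=\inf_{\hat\pi}\sup_{\boldsymbol\theta\in E_\delta^m}\mathbb E|\hat\pi-\pi_{1,m}|.$$

### 2.2 The strategy via integral equations

Following Jin (2008) and Chen (2019a,b), we seek a *matching function* $K$ whose *discriminant function*
$$\psi_K(\theta)=\int K\,dG_\theta \tag{1}$$
is close to $1_{\Theta_1}(\theta)$. We then estimate $\pi_{1,m}$ by $m^{-1}\sum_iK(X_i)$. All our matching functions are bounded.

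### 2.3 The logarithmic integral of a family

We use three types of family.

- It is *lattice* if the support of $\beta$ consists of consecutive points of a translate of $\mathbb Z$. Then $f$ denotes the mass function of $\beta$.
- It is *diffuse* if the support has an accumulation point in the interior of its convex hull.
- It is *continuous* if the absolutely continuous part of $\beta$ has a density $f$ that is bounded away from zero on compact subsets of that interior. A continuous family is diffuse.

Write $\kappa_L=\min(\kappa,L)$ and define
$$T(L)=\int_{\mathbb R}\kappa_L(\theta)\,w(\theta)\,d\theta,\qquad T_m=T(\log m), \tag{2}$$
where
$$w(\theta)=e^{-|\theta|/2}\ \text{ for lattice families},\qquad w(\theta)=\frac1{\pi(1+\theta^2)}\ \text{ for all others}.$$
The function $T$ is increasing and concave, and $T(0)=0$. Hence $T(\gamma L)\asymp T(L)$ for fixed $\gamma>0$, and $c\le T(L)\le CL$ for $L\ge1$.

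Let $I(x)=\sup_{\theta\in\mathbb R}\{\theta x-\kappa(\theta)\}$, so that $f(x)e^{I(x)}$ is the maximized likelihood of one observation $x$.

**Definition 1.** A lattice or continuous family is *regular* if $f(x)e^{I(x)}\ge e^{-C|x|}$ for all $x$ in the support with $|x|$ large.

The condition is empty for bounded supports, and it holds if $f(x)\ge e^{-C|x|}$ for large $|x|$. It also holds if $\beta$ has a log-concave density or mass function. Indeed, a large $x>0$ then maximizes $x'\mapsto f(x')e^{\theta x'}$ for some $\theta\ge c$. This gives $Z(\theta-c)\le Cf(x)e^{\theta x}$, so $f(x)e^{I(x)}\ge e^{-cx}/C$. The left tail is symmetric.

All families in the table are therefore regular, and their speeds follow from (2). For example, $T(L)\asymp L$ whenever $\Theta\ne\mathbb R$, and the Conway–Maxwell–Poisson family has $\kappa(\theta)\asymp e^{\theta/\nu}$ as $\theta\to\infty$.

### 2.4 An overview of the construction

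For a threshold $\tau\in\Theta$ and a cut point $x_0$, define
$$g(z)=\begin{cases}\displaystyle\int_{x\le x_0}e^{zx}\beta(dx),&\operatorname{Re}z>\tau,\\[3mm] \displaystyle-\int_{x>x_0}e^{zx}\beta(dx),&\operatorname{Re}z<\tau.\end{cases} \tag{3}$$
This function is analytic in each half-plane and continuous up to its boundary. It satisfies
$$|g(z)|\le Z(\tau)e^{x_0(\operatorname{Re}z-\tau)}. \tag{4}$$
If $K(x)=1\{x>x_0\}+\varphi(x)$, then for $\theta\in\Theta\setminus\{\tau\}$,
$$Z(\theta)\big(\psi_K(\theta)-1\{\theta>\tau\}\big)=\int\varphi(x)e^{\theta x}\beta(dx)-g(\theta). \tag{5}$$

So we must approximate $g$ by exponential sums, with error small relative to $Z$. We take a finite exponential sum $W\le CZ$ and attach to it a phase $\Phi$ whose derivative is a logarithmic integral. About $\delta T$ zeros of $W\cos\Phi$ lie near $\tau$. We remove these zeros and interpolate $g$ at the others. Each removed zero halves the error bound.

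## 3 Results for natural exponential families

### 3.1 The families that admit consistent estimators

**Theorem 1.** *For a lattice or diffuse family, and for either null, the following are equivalent.*

(a) *$R_m(\delta)\to0$ for every $\delta>0$.*

(b) *For all $\delta,\varepsilon>0$ there is a bounded $K$ with $|\psi_K-1_{\Theta_1}|\le\varepsilon$ on $E_\delta$.*

(c) *$\int\kappa w=\infty$, that is, $T_m\to\infty$.*

No regularity is assumed. Condition (c) always holds for a diffuse family, because $\kappa$ grows at least linearly. The equivalence of (a) and (b) shows that the integral equation method succeeds whenever any method does.

### 3.2 The optimal speed and the sparsest proportion

**Theorem 2.** *For either null there are $c,C,\delta_0,m_0>0$ such that the following hold for all $m\ge m_0$ and $0<\delta\le\delta_0$.*

(i) *For every NEF, $R_m(\delta)\ge ce^{-C\delta T_m}$.*

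(ii) *For a regular NEF there is an estimator $\hat\pi_m\in[0,1]$, not depending on $\delta$, with*
$$\sup_{\boldsymbol\theta\in E_\delta^m}\Pr\big\{|\hat\pi_m-\pi_{1,m}|>Ce^{-c\delta T_m}\big\}\le Ce^{-cm^{1/4}}.$$
*In particular, $R_m(\delta)\le Ce^{-c\delta T_m}$.*

For a regular family and $\delta_m\le\delta_0$, it follows that
$$R_m(\delta_m)\to0\quad\Longleftrightarrow\quad\delta_mT_m\to\infty.$$

For small proportions the relative error matters. Given $\delta_m\in(0,\delta_0]$ and $p_m\in(0,1/8]$, let
$$\mathcal Q_m=\{\boldsymbol\theta\in E_{\delta_m}^m:\pi_{1,m}\ge p_m\}.$$
We call $(\mathcal Q_m)$ a *uniform consistency class* for $\hat\pi$ if $\sup_{\mathcal Q_m}\Pr\{|\hat\pi/\pi_{1,m}-1|>\varepsilon\}\to0$ for every $\varepsilon>0$.

**Theorem 3.** *There are $c,C>0$ with the following properties. For a regular NEF, $(\mathcal Q_m)$ is a uniform consistency class for $\hat\pi_m$ if $p_me^{c\delta_mT_m}\to\infty$. For every NEF, it can be such a class for some estimator only if $p_me^{C\delta_mT_m}\to\infty$.*

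Chen (2019b) also allows parameters to lie exactly in $B$, and treats closed nulls. Theorems 2 and 3 remain true in these settings; see the end of Appendix B.

### 3.3 The case of a bounded support

**Theorem 4.** *Consider the one-sided null for a continuous family whose support is an interval of length $\ell<\infty$. For every fixed $\delta>0$,*
$$R_m(\delta)=\exp\{-(1+o(1))\,\delta T_m\}=(\log m)^{-\delta\ell/\pi+o(1)}.$$

The exponent depends on the generating density only through the length of its support.

## 4 Extension to the distribution of the parameters

We now drop the separation. Let $D_m(\tau)=m^{-1}\#\{i:\theta_i\le\tau\}$.

**Theorem 5.** *For a regular NEF and a non-degenerate compact interval $J\subset\Theta$,*
$$\inf_{\hat D}\sup_{\boldsymbol\theta\in\Theta^m}\mathbb E\int_J|\hat D(\tau)-D_m(\tau)|\,d\tau\asymp\frac1{T_m}\qquad(m\to\infty).$$
*The lower bound holds for every NEF.*

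If $\phi$ is Lipschitz and supported in $J$, then $m^{-1}\sum_i\phi(\theta_i)=-\int_J\phi'D_m$. So one estimator recovers all such induced proportions at the rate $1/T_m$.

## 5 Discussion

Separable moments play no role in whether the proportion can be estimated. What matters is the growth of the cumulant function and whether the data lie on a lattice. The second factor can be decisive. The Gaussian and discrete Gaussian families both have $\kappa(\theta)\asymp\theta^2$, but only the first admits uniformly consistent estimators.

The results have three limits. Outside Theorem 4, the constants in the upper and lower exponents are not matched. Discrete supports with irregular spacing are covered only by the lower bounds. Finally, the risk is taken over the whole parameter space, and a known compact range can allow faster rates.

## Appendix A Auxiliary results and their proofs

Fix a compact interval $J\subset\Theta$ with $B$ in its interior. Fix $\eta\in(0,1]$ with $J'=J+[-3\eta,3\eta]\subset\Theta$. We take $\delta_0\le\eta$ and decrease it when needed, which does not affect the other constants.

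We use two standard facts about a subharmonic function that is bounded above on a bounded plane domain (Ransford 1995).

- *Maximum principle.* If its upper limit is at most $0$ at all but finitely many boundary points, then it is at most $0$.
- *Two-constants theorem.* If its upper limit is at most $M_1$ on a part of the boundary with harmonic measure $\omega$ at $z$, and at most $M_2$ on the rest, then its value at $z$ is at most $\omega M_1+(1-\omega)M_2$.

### A.1 Interpolation at real nodes

For $h>0$ let $y(z)=(2/h)\sinh(hz/2)$. Then $y(t)/t$ increases for $t>0$, and
$$|y(t+is)|^2=y(t)^2+(2/h)^2\sin^2(hs/2). \tag{6}$$
A *nodal function* is
$$Q(z)=q_0e^{\lambda z}\prod_{j=1}^Ny(z-\xi_j),$$
where $N\ge1$, the numbers $q_0\ne0$ and $\lambda$ are real, and the $\xi_j$ are real and distinct. It is a combination of the $e^{xz}$ with *exponents* $x=\lambda+h(k-N/2)$, $0\le k\le N$.

**Lemma 1.** *Let $Q$ be nodal, and let $\tau\in\Theta$ with $Q(\tau)\ne0$. There are a cut point $x_0$ between the extreme exponents of $Q$ and a real sum $P(\theta)=\sum_xp_xe^{x\theta}$, with exponents $\lambda+h(k-(N-1)/2)$, $0\le k<N$, such that for all real $\theta\ne\tau$,*
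$$|g(\theta)-P(\theta)|\le Z(\tau)\left(1+2\left|\frac{y(\xi_1-\tau)}{y(\theta-\tau)}\right|^{1/2}\right)\left|\frac{Q(\theta)}{Q(\tau)}\right|.$$

*Proof.* The function
$$\log|Q(t\pm i\pi/h)|=\text{const}+\lambda t+\sum_j\log\cosh\frac{h(t-\xi_j)}2$$
is convex in $t$. Let $x_0$ be its derivative at $\tau$, so that $|x_0-\lambda|\le Nh/2$. By convexity and (6),
$$|Q(t\pm i\pi/h)|\ge|Q(\tau)|e^{x_0(t-\tau)}. \tag{7}$$
Define
$$P(\theta)=\sum_j\frac{g(\xi_j)\,Q(\theta)}{Q'(\xi_j)\,y(\theta-\xi_j)},$$
which has the stated exponents.

By continuity we may assume $Q(\theta)\ne0$. Integrate $g(z)/\{Q(z)y(z-\theta)\}$ around the two halves into which the line $\operatorname{Re}z=\tau$ cuts the strip $|\operatorname{Im}z|<\pi/h$. The residues add up to $\{g(\theta)-P(\theta)\}/Q(\theta)$. The far ends contribute nothing: there $g/Q$ is bounded, by (4), (6) and (7), and $|y|\to\infty$.

Put $M=Z(\tau)/|Q(\tau)|$. On each horizontal line $|g/Q|\le M$, and the integral of $1/|y(z-\theta)|$ equals $\pi$. These two lines contribute at most $2\pi M$.

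On the vertical segment $z=\tau+is$, put $d_1=|y(\xi_1-\tau)|$, $d_2=|y(\theta-\tau)|$ and $\sigma=2s/\pi$. By (6), every factor of $Q$ is at least as large in modulus as at $s=0$, and the last term of (6) is at least $\sigma^2$. By the Cauchy–Schwarz inequality, each of the two passages contributes at most
$$M\int_{\mathbb R}\frac{d_1\,ds}{\sqrt{d_1^2+\sigma^2}\sqrt{d_2^2+\sigma^2}}\le\frac{\pi^2}2M\sqrt{d_1/d_2}.$$
Adding the contributions and dividing by $2\pi$ gives the bound. ∎

### A.2 The phase of a weight

**Lemma 2.** *Let $W(\theta)=\sum_{k=0}^Nw_ke^{(x_*+kh)\theta}$, with $N\ge1$ and all $w_k>0$. There is a smooth increasing bijection $\Phi:\mathbb R\to(0,N\pi)$ such that $W\cos\Phi$ is nodal, with $N$ zeros and $\lambda=x_*+Nh/2$. Moreover,*
$$\Phi'(\theta)=\frac1\pi\int_0^\infty\log\frac{W(\theta+t)W(\theta-t)}{W(\theta)^2}\;\frac{y'(t)}{y(t)^2}\,dt, \tag{8}$$
*and the integrand is non-negative.*

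*Proof.* The polynomial $p(v)=\sum_kw_kv^{2k}$ is even and positive on $\mathbb R$. So $p(v)=w_N\prod_{j=1}^N(v^2+\alpha_j^2)$, where $\operatorname{Re}\alpha_j>0$ and the list of $\alpha_j$ is closed under conjugation. The real polynomial $A(s)=\sqrt{w_N}\prod_j(\alpha_j+s)$ satisfies $p(v)=|A(iv)|^2$ for real $v$.

With $v=e^{h\theta/2}$, put
$$\Phi(\theta)=2\sum_j\operatorname{Arg}(\alpha_j+iv).$$
This increases strictly from $0$ to $N\pi$. We have
$$W\cos\Phi=e^{x_*\theta}\cdot\tfrac12\{A(iv)^2+A(-iv)^2\}.$$
The last factor is a polynomial of degree $N$ in $v^2=e^{h\theta}$. It has $N$ distinct positive zeros, one for each zero of $\cos\Phi$. Hence $W\cos\Phi$ is nodal as stated.

The function $2\log|A(-i\zeta)|$ is harmonic near the closed upper half-plane and grows logarithmically. So it is the Poisson integral of $\log p$. Its normal derivative at $v$ is $2\sum_j\operatorname{Re}(\alpha_j-iv)^{-1}=d\Phi/dv$. Differentiating the Poisson integral and using that $p$ is even gives
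$$\frac{d\Phi}{dv}=\frac1\pi\,\mathrm{p.v.}\!\int_0^\infty\log\frac{p(v')}{p(v)}\left\{\frac1{(v'-v)^2}+\frac1{(v'+v)^2}\right\}dv'.$$
Substitute $v'=ve^{ht/2}$ and multiply by $dv/d\theta=hv/2$. The kernel becomes
$$\frac{h^2\cosh(ht/2)}{4\sinh^2(ht/2)}\,dt=\frac{y'(t)}{y(t)^2}\,dt.$$
Pairing $t$ with $-t$ gives (8). The integrand is non-negative because $\log W$ is convex. ∎

**Lemma 3.** *Let $W,\Phi$ be as in Lemma 2, let $\tau\in J$ and $\delta\le\delta_0$, and let $r\ge1$ be odd. Suppose that $\Phi$ increases by at least $(r+1)\pi$ on $[\tau-\delta/5,\tau+\delta/5]$. Then there are a cut point $x_0$ between the extreme exponents of $W$, and a real sum $P$ whose exponents are among those of $W$, such that*
$$|g(\theta)-P(\theta)|\le3\Big(\max_{J'}\frac ZW\Big)\Big(\frac{\delta}{2|\theta-\tau|}\Big)^rW(\theta)\qquad(\theta\in\mathbb R,\ |\theta-\tau|\ge\delta).$$

*Proof.* The interval contains a point $\tau_*$ with $|\cos\Phi(\tau_*)|=1$, and zeros $\xi_1,\dots,\xi_{r+1}$ of $\cos\Phi$. Take the leftmost ones. Apply Lemma 1 at $\tau_*$ to
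$$Q(\theta)=W(\theta)\cos\Phi(\theta)\Big/\prod_{j=2}^{r+1}y(\theta-\xi_j).$$
For $|\theta-\tau|\ge\delta$, the thresholds $\tau$ and $\tau_*$ give the same $g(\theta)$.

For $j\le r+1$ we have $|\xi_j-\tau_*|\le2\delta/5$, while $|\theta-\xi_j|$ and $|\theta-\tau_*|$ are at least $4|\theta-\tau|/5$. So the bracket in Lemma 1 is at most $3$. Since $y(t)/t$ increases,
$$\left|\frac{Q(\theta)}{Q(\tau_*)}\right|\le\frac{W(\theta)}{W(\tau_*)}\Big(\frac\delta{2|\theta-\tau|}\Big)^r.$$
The exponents of $P$ are $x_*+h\{k+(r+1)/2\}$, $0\le k<N-r$. They are exponents of $W$ because $r$ is odd. ∎

### A.3 Growth of a discriminant function inside a gap

The next lemma holds for every NEF. When $B$ is a single point, its constants are uniform over that point in $J$.

**Lemma 4.** *Let $L\ge1$ and $\delta\le\delta_0$. Suppose that $\|K\|\le e^L$ and that $|\psi_K|\le1$ on $E_\delta$. Then $F(z)=\int K(x)e^{zx}\beta(dx)$ satisfies*
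$$\log|F(z)|\le C+C\delta T(L)\qquad(z\in\mathbb C,\ \operatorname{dist}(z,B)\le2\delta).$$

*Proof.* The function $U=\log|F|$ is subharmonic on $\Theta+i\mathbb R$, and $U(z)\le L+\kappa(\operatorname{Re}z)$. This proves the lemma if $L<\max_{J'}\kappa$, so assume otherwise. Let $M<\infty$ be the maximum of $\max(U,0)$ over $\operatorname{dist}(z,B)\le2\delta$. Fix $\tau\in B$ and put
$$\rho=\sup\{t\ge0:\kappa(\tau+t)\le L,\ \kappa(\tau-t)\le L\},\qquad k(t)=\min\{\kappa(\tau+t)+\kappa(\tau-t),L\}.$$
Then $3\eta\le\rho<\infty$. The function $k$ is non-decreasing for $t\ge0$, continuous for $t<\rho$, and equal to $L$ for $t>\rho$.

In this proof let $y(z)=2\sinh(z/2)$ for a lattice family and $y(z)=z$ otherwise. Set
$$V(z)=\max\{U(\tau+z),U(\tau-z)\}.$$
This function is even, and it is $2\pi i$-periodic in the lattice case. So it depends only on $y=y(z)$. Since $|y(z)|\ge|y(\operatorname{Re}z)|$, it is a subharmonic function of $y$ in the disc $|y|<y(\rho)$; the branch points are removable. In this disc $V\le2L$. For real $t\in[\delta,\rho)$,
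$$V(t)\le k(t)+M1_\Gamma(t),$$
where $\Gamma=[b-a-\delta,b-a+\delta]$ for the bounded null and $\Gamma=\emptyset$ otherwise.

Let $d=y(\delta)$, and slit the $y$-plane along the real points with $|y|\ge d$. The map $\zeta=i\sqrt{d^2-y^2}$ sends the slit plane into the upper half-plane. It sends the slit points $\pm y(t)$ to $\pm s(t)$, where $s(t)=\sqrt{y(t)^2-d^2}$. Let $H_1(\zeta)$ and $H_2(\zeta)$ be the Poisson integrals of the even functions with values $k(t)$ and $1_\Gamma(t)$ at $\pm s(t)$.

On the circle $|y|=y(\rho)$ we have $|\zeta|\ge s(\rho)$. From such a point the set $\{|s|>s(\rho)\}$ has harmonic measure at least $1/2$, so $H_1\ge L/2$. The maximum principle in the slit disc now gives
$$V\le4H_1+MH_2. \tag{9}$$

If $|z|\le2\delta$, then $|\zeta|\le C_0\delta$ for an absolute constant $C_0$. The Poisson kernel is then at most $C\delta/s^2$ for $|s|\ge2C_0\delta$. Regarding $k$ as a non-decreasing function of $s$, we get
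$$H_1(\zeta)\le C\delta\int_{2C_0\delta}^\infty k\,\frac{ds}{s^2}.$$
The range $t\le3\eta$ has $k\le C$ and contributes at most $C$. For $t\ge3\eta$ we have $ds/s^2\le Cy'(t)y(t)^{-2}dt\le Cw(t)\,dt$. This range contributes at most $C\delta T(L)$, because a bounded shift changes $w$ by a bounded factor.

Finally, $H_2(\zeta)\le C\delta^2\le1/2$ if $\delta_0$ is small. By (9) and continuity, $M\le C+C\delta T(L)+M/2$. ∎

### A.4 Two priors or a matching function

**Lemma 5.** *Let $m$ exceed an absolute constant, let $m^{-1/3}\le\varepsilon\le p\le1/4$, and let $E_\delta$ meet both $\Theta_0$ and $\Theta_1$. At least one of the following holds.*

(A) *For every estimator there is $\boldsymbol\theta\in E_\delta^m$ with $p/2\le\pi_{1,m}\le3p$ and $\Pr\{|\hat\pi-\pi_{1,m}|\ge\varepsilon/4\}\ge1/3$.*

(B) *There is $K$ with $\|K\|\le m^2$ such that $-\varepsilon\le\psi_K\le0$ on $E_\delta\cap\Theta_0$ and $\frac12\le\psi_K\le\frac12+\frac\varepsilon{2p}$ on $E_\delta\cap\Theta_1$.*

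*Proof.* Let $\mathcal M(p)\subset L^1(\beta)$ be the convex set of mixtures $\int G_\theta\,\nu(d\theta)$, where $\nu$ is a finitely supported probability on $E_\delta$ with $\nu(\Theta_1)=p$.

Suppose first that $\mathcal M(p)$ and $\mathcal M(p+\varepsilon)$ have members at distance less than $m^{-2}$. Draw the $\theta_i$ independently from either of the two mixing measures. The two laws of the sample are within $1/m$ in total variation. So, under one of the priors, $\hat\pi$ falls on the wrong side of $p+\varepsilon/2$ with probability at least $(1-1/m)/2$. By Chebyshev's inequality, $\pi_{1,m}$ is within $\varepsilon/8$ of its mean, except with probability at most $64m^{-1/3}$. This gives (A).

Otherwise, the Hahn–Banach theorem gives $K_0$ with $\|K_0\|\le1$ whose mean under each member of $\mathcal M(p+\varepsilon)$ exceeds its mean under each member of $\mathcal M(p)$ by at least $m^{-2}$. Let $l_j$ and $u_j$ be the infimum and supremum of $\psi_{K_0}$ on $E_\delta\cap\Theta_j$, and let $\gamma=l_1-u_0$. The separation reads
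$$\varepsilon\gamma-(1-p-\varepsilon)(u_0-l_0)-p(u_1-l_1)\ge m^{-2}.$$
Hence $\gamma\ge m^{-2}$, $u_0-l_0\le2\varepsilon\gamma$ and $u_1-l_1\le\varepsilon\gamma/p$. The function $K=(K_0-u_0)/(2\gamma)$ satisfies (B). ∎

## Appendix B Proofs related to the construction

**Proposition 1.** *For a regular family there are $c_1,C_1,C>0$ with the following property. Let $L\ge1$, $\tau\in J$ and $\delta\le\delta_0$. Let $r\ge1$ be odd, with $r\le c_1\delta T(L)-C_1$. Then there is $K$ with $\|K\|\le e^{CL}$ and*
$$|\psi_K(\theta)-1\{\theta>\tau\}|\le C\Big(\frac\delta{2|\theta-\tau|}\Big)^r\qquad(\theta\in\Theta,\ |\theta-\tau|\ge\delta).$$

### B.1 Proof of Proposition 1

**Step 1: the weight.** For a lattice family, let $h=1$ and $q=1$. Let $\Lambda$ be the translate of $\mathbb Z$ containing the support, and let $S$ be the convex hull of the support.

For a continuous family, first rescale $x$ so that $[-4,4]$ is interior to the support. This changes $T$ and $\delta$ only by bounded factors. Let $S$ be the closed interval that ends at $\pm4$ on each bounded side of the support and is unbounded on each other side. Put $q=3$ and
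$$\rho=\sup\{t\ge0:\kappa(t)\le L,\ \kappa(-t)\le L\},\qquad h=\frac1{\max(1,\rho)},\qquad \Lambda=u+h\mathbb Z.$$
Here $u\in[0,h)$, and all bounds below are uniform in $u$.

In both cases set $\Delta=4+2Lh$ and
$$W(\theta)=h\sum_{x\in\Lambda\cap S,\ |x|\le\Delta}\exp\{\theta x-I(x)-|x|\}.$$
The function $I$ is non-negative and bounded on compact subsets of $S$. Since $e^{\theta x-I(x)}\le Z(\theta)$ and $\rho\le CL$,
$$W\le CZ\ \text{ on }\mathbb R,\qquad \Delta/h\le CL. \tag{10}$$
By regularity, every exponent $x$ of $W$ satisfies
$$hf(x)\ge e^{-I(x)-CL}. \tag{11}$$

**Step 2: the weight is large.** In the lattice case, keep only the nearest support point on each side of $0$. In the continuous case, keep the points of $\Lambda$ in $\pm[2,4]$, noting that an interval of length $2$ contains at least $1/h$ points of $\Lambda$. This gives
$$\log W(\theta)\ge c|\theta|-C. \tag{12}$$
We claim further that
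$$\log W(\pm\theta)\ge c\,\kappa_L(\pm t)-C\qquad(t>0,\ \theta\ge qt+2). \tag{13}$$

By symmetry consider the plus sign. If the support is bounded above, then $\kappa(t)\le Ct$ and (12) suffices. Otherwise, the concave function $v(x)=tx-I(x)$ has $v(0)=0$, and $\sup v=\kappa(t)$ by convex duality. Choose $x_t>0$ with $v(x_t)\ge\kappa_L(t)/2$. There are three cases.

- If $x_t<4$, then $\kappa_L(t)\le8t$, and (12) suffices.
- If $4\le x_t\le\Delta$, then $v\ge\kappa_L(t)/4$ on $[x_t/2,x_t]$. The terms from this interval give $\log W(\theta)\ge\kappa_L(t)/4$.
- If $x_t>\Delta$, then $v\ge0$ on $[\Delta/2,\Delta]$. The terms from this interval give $\log W(\theta)\ge(\theta-t-1)Lh$.

In the last case it remains to check that $\theta-t-1\ge1/h$. This is clear if $h=1$. If $h=1/\rho<1$, then
$$L\ge\kappa(\rho)\ge\rho x_t-I(x_t)\ge(\rho-t)x_t.$$
Since $x_t>2L/\rho$, this forces $t>\rho/2$. Hence $\theta-t-1\ge2t>1/h$, and (13) is proved.

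**Step 3: the phase is fast.** Let $t_0=2+\max_{\theta\in J'}|\theta|$. In (8), discard the range $t<t_0$ and substitute $t=qs+t_0$. For $\theta\in J'$, (10) and (13) give
$$\Phi'(\theta)\ge c\int_{\mathbb R}\kappa_L(s)\,\frac{y'}{y^2}(q|s|+t_0)\,ds-C.$$
In the lattice case the kernel is at least $cw(s)$ for all $s$.

In the continuous case the kernel is at least $cw(s)$ for $|s|\le2/h$. This range carries a fixed fraction of $T(L)$. Indeed, its complement contributes at most $Lh$. On one of the intervals $\pm(1/h,2/h)$ we have $\kappa_L=L$, and that interval contributes at least $Lh/(5\pi)$.

Thus $\Phi'\ge cT(L)-C$ on $J'$ in both cases. For suitable $c_1,C_1$, Lemma 3 applies. By (12) it gives a cut point with $|x_0|\le\Delta$ and a sum $P(\theta)=\sum_xp_xe^{x\theta}$ with
$$|g(\theta)-P(\theta)|\le C\Big(\frac\delta{2|\theta-\tau|}\Big)^rW(\theta)\qquad(\theta\in\mathbb R,\ |\theta-\tau|\ge\delta). \tag{14}$$

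**Step 4: the coefficients.** Let $t\ge\tau$ with $Z(t)<\infty$, and let $s\in[\eta,\eta+1/h]$. Then
$$|g(t+s)|\le e^{\Delta s}Z(t),\qquad W(t+s)\le e^{\Delta s}W(t).$$
By (10) and (14), $|P(t+s)|\le e^{CL}Z(t)$.

Up to a factor between $e^{-CL}$ and $e^{CL}$, the function $P(t+s)$ is a polynomial in $e^{h(s-\eta)}\in[1,e]$. Its degree is at most $CL$, and its coefficients are $p_xe^{x(t+\eta)}$. The coefficients of a polynomial of degree $n$ are at most $C^n$ times its maximum on $[1,e]$, by Lagrange interpolation at equally spaced points. Therefore
$$|p_x|\le e^{CL}Z(t)e^{-tx}.$$
The same bound holds for $t\le\tau$, using $P(t-s)$. Minimizing over $t$ and using (11), we get
$$|p_x|\le e^{CL-I(x)}\le e^{C'L}hf(x).$$

**Step 5: the matching function.** Put $p_x=0$ if $x$ is not an exponent of $P$. In the lattice case let
$$K(x)=1\{x>x_0\}+p_x/f(x).$$
In the continuous case let
$$K(x)=\frac1h\int_0^h1\{x>x_0(u)\}\,du+\frac{p_x}{hf(x)}, \tag{15}$$
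where $p_x$ is computed from the lattice $u+h\mathbb Z$ that contains $x$. The last term is taken to be zero when $p_x=0$, and also on a Lebesgue null set carrying the singular part of $\beta$. The choices in Lemmas 1 and 3 are explicit and measurable in $u$.

Step 4 gives $\|K\|\le e^{CL}$. As in (5), $Z(\theta)(\psi_K(\theta)-1\{\theta>\tau\})$ equals $P(\theta)-g(\theta)$ in the lattice case, and the average of this difference over $u$ in the continuous case. Now (14) and $W\le CZ$ finish the proof. ∎

### B.2 Proof of Theorem 2(ii)

Take $L=\gamma\log m$, with $\gamma$ so small that the bound $e^{CL}$ of Proposition 1 is at most $m^{1/8}$. Then $T(L)\asymp T_m$. Let $\delta_j=2^{-j}\delta_0$ for $0\le j\le n$, where $n=\lceil\log m\rceil$.

For each $j$, apply Proposition 1 at each $\tau\in B$, with gap $\delta_j$ and the largest admissible $r$. Call the result $K^{(\tau)}$, and take $K^{(\tau)}=0$ if no $r$ is admissible. Put $K_j=K^{(b)}$ for the one-sided null and $K_j=1-K^{(a)}+K^{(b)}$ for the bounded null. Then
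$$\|K_j\|\le3m^{1/8},\qquad|\psi_{K_j}-1_{\Theta_1}|\le Ce^{-c\delta_jT_m}\ \text{ on }E_{\delta_j}.$$
Decrease $c$ so that $m^{-1/4}\le e^{-c\delta_0T_m}$.

Let $\mathcal I_j$ be the closed interval with center $m^{-1}\sum_iK_j(X_i)$ and radius $(C+1)e^{-c\delta_jT_m}$. If $\boldsymbol\theta\in E_{\delta_j}^m$, Hoeffding's inequality shows that $\mathcal I_j$ misses $\pi_{1,m}$ with probability at most $2\exp(-m^{1/4}/18)$.

Intersect $[0,1]$ successively with $\mathcal I_n,\mathcal I_{n-1},\dots,\mathcal I_0$. Define $\hat\pi_m$ to be the midpoint of the last non-empty set.

Let $\boldsymbol\theta\in E_\delta^m$. If $\delta<\delta_n$, then $\delta T_m\le C$ and the claim is trivial. Otherwise let $j$ be the least index with $\delta_j\le\delta$, so that $\delta_j>\delta/2$. Outside an event of probability at most $Ce^{-cm^{1/4}}$, all $\mathcal I_k$ with $k\ge j$ contain $\pi_{1,m}$. Then $\hat\pi_m$ and $\pi_{1,m}$ both lie in $\mathcal I_j$, which proves the probability bound. The risk bound follows because the error never exceeds $1$. ∎

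To allow parameters in $B$, use the gap $\delta_j/2$ at level $j$ and move each threshold by $\delta_j/2$. Move it into the null set for an open null and out of it for a closed null. The proof is otherwise unchanged. The lower bounds are unaffected, since they use only parameters in $E_\delta$.

## Appendix C Proofs related to optimality

### C.1 Proof of Theorem 2(i) and Theorem 3

Suppose that alternative (B) of Lemma 5 holds. Lemma 4, with $L=2\log m$, gives $|F|\le Ce^{C\delta T_m}$ on the disc $|z-b|\le2\delta$. Since $F=Z\psi_K$ on $\Theta$, we also have $|F|\le C\varepsilon$ on $[b-2\delta,b-\delta]$, and $F(b+\delta)\ge1/2$.

In the disc slit along this segment, the segment has a harmonic measure $\omega>0$ at $b+\delta$ that does not depend on $\delta$. The two-constants theorem gives
$$\tfrac12\le(C\varepsilon)^\omega\big(Ce^{C\delta T_m}\big)^{1-\omega}.$$
So there are $c_2\in(0,1/4]$ and $C_2$ such that (B) fails for
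$$\varepsilon=\varepsilon_m:=c_2e^{-C_2\delta T_m}.$$
Since $T_m\le C\log m$, we can choose $\delta_0$ and $m_0$ so that $\varepsilon_m\ge m^{-1/3}$. Then (A) holds for every $p\in[\varepsilon_m,1/4]$. In particular $R_m(\delta)\ge\varepsilon_m/12$, which is Theorem 2(i).

The sufficiency in Theorem 3 is immediate from Theorem 2(ii). For the necessity, take $\delta=\delta_m$ and suppose that $p_m\le A\varepsilon_m$ along a subsequence, for some constant $A$. Apply (A) with $p=\max(2p_m,\varepsilon_m)$. The resulting $\boldsymbol\theta$ lies in $\mathcal Q_m$. With probability at least $1/3$, the relative error there is at least
$$\frac{\varepsilon_m}{12p}\ge\frac1{12(2A+1)}.$$
So no estimator is uniformly consistent on $(\mathcal Q_m)$. ∎

### C.2 Proof of Theorem 1

Theorem 2(i) shows that (a) implies (c). Statement (b) implies (a), because it gives $R_m(\delta)\le\varepsilon+\|K\|m^{-1/2}$. To show that (c) implies (b), it suffices to approximate $1\{\theta>\tau\}$ on $|\theta-\tau|\ge\delta$, for $\tau\in B$ and $\delta\le\delta_0$.

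*Lattice families.* Let $W_n(\theta)=\sum_{|x|\le n}f(x)e^{\theta x}$, summed over the support. For $n\ge1$ we have $c\le W_n\uparrow Z$ on $\mathbb R$. By (8), with $t_0$ as in Step 3, the phases satisfy
$$\min_{J'}\Phi_n'\ge c\int_{|s|\ge t_0}\max\{\log W_n(s),0\}\,e^{-|s|/2}ds-C.$$
This tends to infinity, by (c) and monotone convergence. So Lemma 3 applies with any odd $r$ once $n$ is large. The function $K(x)=1\{x>x_0\}+p_x/f(x)$ is bounded, because only finitely many $p_x$ are non-zero. By (5), its error is at most $C2^{-r}$.

*Diffuse families.* Let $x_0$ be an interior accumulation point of the support. Choose $x_-<x_0<x_+$ in the interior of the convex hull, and a compact neighborhood $S\subset(x_-,x_+)$ of $x_0$. Then
$$W(\theta):=e^{\theta x_-}+e^{\theta x_+}\le CZ(\theta).$$
Let $E=\{\theta\in\mathbb R:|\theta-\tau|\ge\delta\}$. By (4), $g/W$ belongs to the space $C_0(E)$ of continuous functions vanishing at infinity.

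The functions $W(\theta)^{-1}\int_S\varphi(x)e^{\theta x}\beta(dx)$, with $\varphi$ bounded, are dense in $C_0(E)$. To see this, let a finite signed measure $\nu$ on $E$ annihilate them. The function $z\mapsto\int e^{\theta z}W(\theta)^{-1}\nu(d\theta)$ is analytic for $x_-<\operatorname{Re}z<x_+$ and vanishes $\beta$-almost everywhere on $S$. Its zeros accumulate at $x_0$, so it vanishes identically. Uniqueness of Fourier transforms gives $\nu=0$.

Approximating $g/W$ by such functions and using (5) gives (b). ∎

### C.3 Proof of Theorem 4

As $\theta\to\pm\infty$, the ratio $\kappa(\theta)/\theta$ tends to the endpoints of the support. Hence $T_m\sim T_*:=(\ell/\pi)\log\log m$.

In this proof we renormalize so that $b=0$, $\beta=G_b$, and the support is $[-\ell/2,\ell/2]$. The mean need not be zero, which is not used in Lemmas 1 and 5. Constants may depend on $\delta$ and on the auxiliary parameters fixed below.

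**Upper bound.** Fix $0<\alpha<\alpha'<\ell/2$. Let $N$ be large and even, and put $h=2\alpha/N$. With $y=y(\theta)$, comparing zeros gives
$$\cosh(\alpha\theta)=\prod_{k=1}^{N/2}\Big(1+\frac{y^2}{\sigma_k^2}\Big),\qquad\sigma_k=\frac2h\sin\frac{(2k-1)\pi}{2N}\le\frac{(2k-1)\pi}{2\alpha}.$$
Let $d=y(\delta)$ and $s^2=y^2-d^2$. Define
$$A(s)=\prod_{k=1}^{N/2}\frac{\big(\sqrt{\sigma_k^2+d^2}+is\big)^2}{\sigma_k^2},\qquad Q(\theta)=\tfrac12\{A(s)+A(-s)\}.$$
Then $Q$ is a polynomial of degree $N/2$ in $y^2$. As $s$ runs over $(0,\infty)$, the argument of $A(s)$ increases from $0$ to $N\pi/2$. So $Q$ has $N$ real zeros and is nodal with $\lambda=0$. Its smallest positive zero $\xi_1$ has $s\le\sqrt{\sigma_1^2+d^2}$, whence $y(\xi_1)\le C$.

For $|\theta|\ge\delta$ the number $s$ is real, and $|Q(\theta)|\le|A(s)|=\cosh(\alpha\theta)$. At $\theta=0$ we have $s=\pm id$. Since $d\ge\delta$,
$$Q(0)\ge\frac12\exp\Big\{2\sum_{k=1}^{N/2}\operatorname{arsinh}\frac d{\sigma_k}\Big\}\ge cN^{2\alpha\delta/\pi}.$$

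Apply Lemma 1 at $\tau=0$ to $e^{u\theta}Q(\theta)$, for each $u\in[0,h)$. For large $N$ the exponents lie in $[-\alpha',\alpha']$, and for $|\theta|\ge\delta$,
$$|g(\theta)-P(\theta)|\le CN^{-2\alpha\delta/\pi}e^{\alpha'|\theta|}\le CN^{-2\alpha\delta/\pi}Z(\theta).$$
On $[\delta,\delta+1/h]$ we have $|P|\le e^{CN}$, so $|p_x|\le e^{CN}$ as in Step 4. Each $x$ is an exponent for at most one $u$, and $f\ge c$ on $[-\alpha',\alpha']$. Thus (15) gives a matching function with $\|K\|\le e^{CN}$ and bias at most $CN^{-2\alpha\delta/\pi}$.

Choose $N\asymp\log m$ with $e^{CN}\le m^{1/4}$. Then $R_m(\delta)\le C(\log m)^{-2\alpha\delta/\pi}$. Letting $\alpha\uparrow\ell/2$ gives the upper bound.

**Lower bound.** Fix $\delta_2>\delta$, and choose $\gamma\in(0,1)$ with $\delta_1:=\delta+\gamma<\delta_2$. Take $p=1/4$ and $\varepsilon=e^{-\delta_2T_*}$ in Lemma 5. It suffices to rule out (B) for large $m$. Then $R_m(\delta)\ge\varepsilon/12$, and we let $\delta_2\downarrow\delta$.

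Suppose that (B) holds, and put $L=2\log m$. The function $F(z)=\int K(x)e^{zx}\beta(dx)$ is entire, and $\log|F(z)|\le L+\ell|z|/2$. For real $|t|\ge\delta$ we have $\log|F(t)|\le\ell|t|/2$.

Argue as for (9) in the disc $|z|<L$, slit along the real points with $|z|\ge\delta$. This bounds $\log|F(z)|$ by the Poisson integral, at $\zeta=i\sqrt{\delta^2-z^2}$, of the function equal to
$$\ell(|s|+\delta)/2\ \text{ for }|s|\le\sqrt{L^2-\delta^2},\qquad(2+\ell)L\ \text{ otherwise}.$$
For bounded $\zeta$, this integral is $(\ell/\pi)(\log L)\operatorname{Im}\zeta+O(1)$. From $2(\operatorname{Re}\sqrt v)^2=|v|+\operatorname{Re}v$ we get, for every $\delta>0$,
$$|\operatorname{Im}z|\le\operatorname{Re}\sqrt{\delta^2-z^2}\le|\operatorname{Im}z|+\delta. \tag{16}$$
Consequently, for each fixed $\rho>\delta_1$ and all large $m$,
$$\log|F(z)|\le T_*(|\operatorname{Im}z|+\delta)+C\qquad(|z|\le\rho+1).$$

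Consider the entire function
$$Y(z)=F(z+\gamma)Z(z)-F(z)Z(z+\gamma).$$
It satisfies the same bound for $|z|\le\rho$. On the real line it equals $Z(t)Z(t+\gamma)\{\psi_K(t+\gamma)-\psi_K(t)\}$. By (B), $|Y(t)|\le C\varepsilon$ for $\delta_1\le|t|\le\rho$. Since $\psi_K$ rises by at least $1/2$ in $\lceil2\delta/\gamma\rceil$ steps of length $\gamma$ starting from $-\delta$, there is $z_0\in[-\delta,\delta]$ with $Y(z_0)\ge c$.

The function
$$\log|Y(z)|-T_*\operatorname{Re}\sqrt{\delta_1^2-z^2}$$
is subharmonic in the disc $|z|<\rho$, slit along the real points with $|z|\ge\delta_1$. It is at most $-\delta_2T_*+C$ on the slits. By (16), it is at most $\delta T_*+C$ on the circle. Let $\omega$ be the harmonic measure of the circle at $z_0$. The two-constants theorem gives
$$-\delta_1T_*\le-(1-\omega)\delta_2T_*+\omega\delta T_*+C.$$
As $\rho\to\infty$, $\omega\to0$ uniformly in $z_0\in[-\delta,\delta]$. For a large fixed $\rho$, the inequality therefore fails as $T_*\to\infty$. This rules out (B). ∎

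## Appendix D Proof related to the extension

We prove Theorem 5, with $J$ the given interval.

**Upper bound.** Take $L$ as in Appendix B.2, and put $\delta=(3+C_1)/\{c_1T(L)\}\asymp1/T_m$. If $\delta>\delta_0$, then $T_m\le C$ and the estimator $\hat D=0$ suffices.

Otherwise let $\tau_k$ be the points $\min J+k\delta$, $k\ge0$, that lie in $J$. Let $K_k$ be given by Proposition 1 at $\tau_k$ with $r=3$. Lemma 4, applied to $K_k/C$ with $B=\{\tau_k\}$ and with $CL$ in place of $L$, shows that $|\psi_{K_k}|\le C$ inside the gap as well. Hence
$$|\psi_{K_k}(\theta)-1\{\theta>\tau_k\}|\le C\min\{1,\delta^3|\theta-\tau_k|^{-3}\}\qquad(\theta\in\Theta).$$
The sum of the right side over $k$ is at most $C$ for every $\theta$.

Put $\hat D=1-m^{-1}\sum_iK_k(X_i)$ on $[\tau_k,\tau_k+\delta)$. The biases contribute at most $C\delta$ to the expected integral. The standard deviations contribute at most $Cm^{-3/8}$. Replacing $D_m(\tau)$ by $D_m(\tau_k)$ costs at most $\delta$, by monotonicity. The total is at most $C/T_m$.

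**Lower bound.** Consider the one-sided null with $b$ the midpoint of $J$. Let $\delta=\min\{\delta_0,|J|/2,1/T_m\}\asymp1/T_m$, where $|J|$ is the length of $J$. For $\boldsymbol\theta\in E_\delta^m$ we have $D_m=1-\pi_{1,m}$ on $(b-\delta,b+\delta)$. So any $\hat D$ yields the proportion estimator
$$\hat\pi=1-\frac1{2\delta}\int_{b-\delta}^{b+\delta}\hat D,\qquad\text{with}\qquad|\hat\pi-\pi_{1,m}|\le\frac1{2\delta}\int_J|\hat D-D_m|.$$
By Theorem 2(i), the maximal risk of $\hat D$ is at least $2\delta R_m(\delta)\ge c/T_m$. ∎

## References

Barndorff-Nielsen, O. (1965). Identifiability of mixtures of exponential families. *J. Math. Anal. Appl.* 12, 115–121.

Bode, H. W. (1945). *Network Analysis and Feedback Amplifier Design.* Van Nostrand.

Brennan, J., Vinayak, R. K. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. arXiv:2002.07297.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38, 100–145.

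Chen, X. (2019a). Uniformly consistently estimating the proportion of false null hypotheses via Lebesgue–Stieltjes integral equations. *J. Multivariate Anal.* 173, 724–744.

Chen, X. (2019b). Uniformly consistent proportion estimation for composite hypotheses via integral equations: "the case of Gamma random variables". arXiv:1906.10246.

Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.* 122, 278–291.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Eremenko, A. and Yuditskii, P. (2007). Uniform approximation of sgn x by polynomials and entire functions. *J. Anal. Math.* 101, 313–324.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1257–1272.

Hengartner, N. W. (1997). Adaptive demixing in Poisson mixture models. *Ann. Statist.* 25, 917–928.

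Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. B* 70, 461–493.

Koosis, P. (1988). *The Logarithmic Integral I.* Cambridge University Press.

Loh, W.-L. and Zhang, C.-H. (1996). Global properties of kernel estimators for mixing densities in discrete exponential family models. *Statist. Sinica* 6, 561–578.

Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.* 34, 373–393.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

Rebafka, T. and Roueff, F. (2015). Nonparametric estimation of the mixing density using polynomials. *Math. Methods Statist.* 24; arXiv:1002.4516.

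Roueff, F. and Rydén, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* 33, 2066–2108.

Sapatinas, T. (1995). Identifiability of mixtures of power-series distributions and related characterizations. *Ann. Inst. Statist. Math.* 47, 447–459.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Stat. Soc. B* 66, 187–205.

Stoyanov, J. and Lin, G. D. (2011). Mixtures of power series distributions: identifiability via uniqueness in problems of moments. *Ann. Inst. Statist. Math.* 63, 291–303.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Zhang, C.-H. (1995). On estimating mixing densities in discrete exponential family models. *Ann. Statist.* 23, 929–945.
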